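# Sharp almost-everywhere lower bounds for estimating the discount parameter of Gibbs partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Ewens–Pitman partition, the maximum likelihood estimator of the discount parameter $\alpha\in(0,1)$ has error of order $n^{-\alpha/2}$. We determine how far this rate can be improved in Gibbs partitions with positive finite $\alpha$-diversity, allowing the weights to depend on $\alpha$ arbitrarily. For every sequence of estimators $T_n$, almost every $\alpha$, and every such partition of index $\alpha$, we prove that $\limsup_n(\log n)^2\,\mathbb E[K_n(T_n-\alpha)^2]\ge1$, where $K_n$ is the number of blocks. Equality holds for $\log K_n/\log n$ when the diversity equals one. For convergence in probability the limits are different. Suitable families gain any prescribed subpolynomial factor, and come within any diverging factor of the error $n^{-\alpha}$ along a subsequence. A polynomial gain for all $n$, or an error $o_p(n^{-\alpha})$ along a fixed subsequence, is possible only for a null set of $\alpha$.

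## 1 Introduction

Let $(\Pi_n)_{n\ge1}$ be the restrictions to $[n]=\{1,\dots,n\}$ of a random partition of $\mathbb N$. It is a *Gibbs partition* of index $\alpha\in(0,1)$ if

$$
\mathbb P(\Pi_n=\{U_1,\dots,U_k\})=v_{n,k}\prod_{i=1}^k\prod_{j=1}^{|U_i|-1}(j-\alpha),\tag{1.1}
$$

where the nonnegative weights satisfy $v_{1,1}=1$ and $v_{n,k}=(n-\alpha k)v_{n+1,k}+v_{n+1,k+1}$. Throughout, a *Gibbs law* is a law of this form that charges neither the one-block partition nor the partition into singletons. The number of blocks $K_n$ then satisfies

$$K_n/n^\alpha\to\mathsf M\in(0,\infty)\quad\text{a.s.}$$

The limit $\mathsf M$ is the *$\alpha$-diversity*. Its law $\gamma$ can be any probability measure on $(0,\infty)$, and it determines the weights. A *Gibbs family* assigns a Gibbs law of index $\alpha$, or equivalently a law $\gamma_\alpha$, to each $\alpha\in(0,1)$.

The standard example is the Ewens–Pitman partition $\mathbb P_{\alpha,\theta}$, with $\theta>-\alpha$ and $v_{n,k}=\prod_{i=1}^{k-1}(\theta+i\alpha)/\prod_{i=1}^{n-1}(\theta+i)$. Koriyama, Matsuda and Komaki [11] proved that its maximum likelihood estimator (MLE) satisfies

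$$\sqrt{K_nI_\alpha}\,(\hat\alpha_n-\alpha)\to\mathcal N(0,1),\tag{1.2}$$

where $I_\alpha$ is the Fisher information of the Sibuya distribution. They note that the naive estimator $\log K_n/\log n$ converges only logarithmically. In their Section 6.2 they propose to estimate $\alpha$ in Gibbs families with general weights $v_{n,k}(\alpha)$.

We ask whether (1.2) is the best possible in that setting. There is room for improvement, because $\log K_n$ measures $\alpha\log n+\log\mathsf M$ to accuracy $n^{-\alpha/2}$, and the law of $\mathsf M$ may itself carry information on $\alpha$.

### 1.1 Contribution

Our main result is that, in mean square, one factor $\log n$ can be gained and no more. For any estimators $T_n=T_n(\Pi_n)$ there is a Lebesgue-null set of $\alpha$ outside which

$$\limsup_{n\to\infty}\,(\log n)^2\,\mathbb E\big[K_n(T_n-\alpha)^2\big]\ge1\tag{1.3}$$

under *every* Gibbs law of index $\alpha$ (Theorem 3.1 and Corollary 3.2). No smoothness, or even measurability, of $\alpha\mapsto v_{n,k}(\alpha)$ is needed. The constant is sharp: in the family with $\mathsf M=1$, the naive estimator attains it (Proposition 3.3).

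Weaker notions of convergence permit larger gains, which we also determine. In the table, "impossible" means that any given estimators achieve the rate only on a null set of $\alpha$, whatever the family. "Attainable" means that some family and estimators achieve it at every $\alpha$.

| Mode of convergence | Impossible | Attainable |
|---|---|---|
| Root mean square, all $n$ | $o(n^{-\alpha/2}/\log n)$ | $O(n^{-\alpha/2}/\log n)$ |
| In probability, all $n$ | $O_p(n^{-\alpha/2-\eta})$, $\eta>0$ | $o_p(n^{-\alpha/2}/b_n)$, for any given $b_n=n^{o(1)}$ |
| In probability, along a subsequence not depending on $\alpha$ | $o_p(n^{-\alpha})$ | $o_p(\omega_nn^{-\alpha})$, for any given $\omega_n\to\infty$ |

We also show that, for almost every $\alpha$, an error $o_p(n^{-\alpha/2})$ forces the law of $\mathsf M$ to have lower local dimension zero. When $\mathsf M$ has a density, as in the Ewens–Pitman partition, the variance in (1.2) is a lower bound for the upper limit of the risk at almost every $\alpha$ (Corollary 3.5).

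### 1.2 Prior literature

The closest work after [11] is by Koriyama [10]. It extends (1.2) to a quasi-MLE for mixtures of Ewens–Pitman weights over $\theta$ in a compact set, and computes the Fisher information of those models. Their diversities have densities, so Corollary 3.5 applies to them. For smooth models, a bound of that form is what the theory of local asymptotic mixed normality [9] leads one to expect. Our contribution concerns arbitrary families, which need not have a local expansion of the likelihood.

For a fixed regularly varying population, Franssen and van der Vaart [6] prove asymptotic normality of the Pitman–Yor likelihood estimator. Over a class of such populations, Favaro and Naulet [5] obtain a minimax upper bound of order $n^{-\alpha/2}\sqrt{\log n}$ and a lower bound of order $n^{-\alpha/2}/\log n$. The latter has the same order as (1.3), but it concerns the worst case over their class and does not restrict an arbitrary given Gibbs family. Indeed, the last row of the table shows that some Gibbs families beat that order by a power of $n$ along a subsequence.

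Bercu and Favaro [2] proved a central limit theorem for $K_n-\mathsf Mn^\alpha$ in the Ewens–Pitman partition, and Wang [18] proved a quenched functional version. We need such a limit, with moment bounds, at every fixed value of $\mathsf M$, and we derive it directly.

That superefficiency is confined to null sets goes back to Le Cam [12]. We follow the strategy of Barron and Hengartner [1], which turns estimators into a predictive code [3] and applies Rissanen's lower bound on redundancy [16]. Ploberger and Phillips [15] extend Rissanen's bound to models with random information. The new ingredient here is a sharp bound on the scale $\log\log n$, obtained by comparing the code with $\mathbb P_{\alpha,0}$ rather than with the true law. Our two coding constructions use the classical idea of refining a coarse measurement with a rapidly varying signal [17].

### 1.3 Organization

Section 2 collects facts on Gibbs laws, and Section 3 states the results. Section 4 outlines the main proof, and Section 5 lists what remains open. Complete proofs are in Appendices A–D.

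## 2 Notation and preliminaries

An *estimator* $T_n$ is any real function of $\Pi_n$. Let $\mathcal F_n=\sigma(\Pi_n)$, which also contains $\Pi_1,\dots,\Pi_{n-1}$. Let $S_{n,j}$ be the number of blocks of size $j$. The Sibuya probabilities are $p_\alpha(j)=\alpha\prod_{i=1}^{j-1}(i-\alpha)/j!$, and by [11, Proposition 3.1],

$$\alpha I_\alpha=\frac1\alpha+\sum_{j\ge1}\frac{p_\alpha(j)}{j-\alpha}.\tag{2.1}$$

### 2.1 Gibbs laws and their diversity

Let $\sigma_\alpha$ be the stable density with Laplace transform $e^{-\lambda^\alpha}$. It is continuous and positive on $(0,\infty)$. Let $g_\alpha$ be the density of $X^{-\alpha}$ for $X\sim\sigma_\alpha$.

**Theorem 2.1** ([8, Theorem 12], [13], [14, Theorem 3.8 and Lemma 3.11]).

(A) *For $s>0$ and $t=s^{-1/\alpha}$, the weights*

$$v_{n,k}(\alpha|s)=\frac{\alpha^kt^{-n}}{\Gamma(n-k\alpha)\sigma_\alpha(t)}\int_0^t(t-y)^{n-k\alpha-1}\sigma_\alpha(y)\,dy\tag{2.2}$$

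*define a Gibbs law $\mathbb P_{\alpha|s}$. Under it, $K_n/n^\alpha\to s$ and $S_{n,j}/K_n\to p_\alpha(j)$ for all $j$, almost surely.*

(B) *The Gibbs laws of index $\alpha$ are exactly the mixtures $\mathbb P_{\alpha|\gamma}=\int\mathbb P_{\alpha|s}\,\gamma(ds)$, where $\gamma$ is a probability measure on $(0,\infty)$.*

(C) *For $\mathbb P_{\alpha,\theta}$, the law $\gamma$ has density proportional to $s^{\theta/\alpha}g_\alpha(s)$, and*

$$\mathbb E_{\alpha,\theta}[\mathsf M^z]=\frac{\Gamma(\theta+1)\,\Gamma(\theta/\alpha+z+1)}{\Gamma(\theta/\alpha+1)\,\Gamma(\theta+\alpha z+1)},\qquad z>-1-\theta/\alpha.\tag{2.3}$$

### 2.2 Comparison with the Ewens–Pitman partition

Define the lower local dimension

$$d_\gamma(s)=\min\Big\{1,\ \liminf_{r\downarrow0}\frac{\log\gamma([s-r,s+r])}{\log r}\Big\}.$$

It is $0$ at atoms. It is $1$ at $\gamma$-almost every point if $\gamma$ has a density.

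For $0\le d<1$, call $\gamma$ *$d$-Frostman* if it has compact support in $(0,\infty)$ and $\gamma([s,s+r])\le Cr^d$ for all $s,r>0$. Every compactly supported law, including a point mass, is $0$-Frostman.

**Remark 2.2 (Localization).** For $0<d<1$, the set $\{d_\gamma>d\}$ is covered by the Borel sets

$$F_l=\{s\in[1/l,l]:\gamma([s-r,s+r])\le r^d\text{ for all }0<r<1/l\},\qquad l\in\mathbb N.$$

If $\gamma(F_l)>0$, conditioning on $\mathsf M\in F_l$ replaces $\gamma$ by the $d$-Frostman law $\gamma(\cdot\,|F_l)$. For $d=0$ we take $F_l=[1/l,l]$, and these sets cover $(0,\infty)$.

**Lemma 2.3.** *If $\gamma$ is $d$-Frostman, there is $C=C(\alpha,\gamma,d)$ such that*

$$\mathbb P_{\alpha|\gamma}(G)\le C\,\mathbb E_{\alpha,0}\big[K_n^{(1-d)/2};G\big]\qquad\text{for all }n\text{ and }G\in\mathcal F_n.$$

**Lemma 2.4.** *Let $Z_n=\sqrt{K_n}\log\big(K_n/(\mathsf Mn^\alpha)\big)$. Under each $\mathbb P_{\alpha|s}$, $Z_n\to\mathcal N(0,1)$ in distribution. For fixed $\alpha$, the expectations $\mathbb E_{\alpha|s}[e^{|Z_n|/4}]$ and $\mathbb E_{\alpha|s}[(n^\alpha/K_n)^2]$ are bounded uniformly in $n$ and in $s$ in compact subsets of $(0,\infty)$.*

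## 3 Main result

In each lower bound, the exceptional null set of $\alpha$ depends on the estimators but not on $\gamma$. Constant estimators show that such a set is unavoidable.

### 3.1 The optimal rate in mean square

The main bound holds along almost every sample path.

**Theorem 3.1.** *For any estimators $(T_n)$, almost every $\alpha\in(0,1)$, and every $\gamma$,*

$$\liminf_{N\to\infty}\frac1{\log\log N}\sum_{n=2}^N\frac{(\log n)^2K_n(T_n-\alpha)^2}{n\log n}\ge1\qquad\mathbb P_{\alpha|\gamma}\text{-a.s.}$$

Since $\sum_{n=2}^N1/(n\log n)\sim\log\log N$, the expression on the left is asymptotically a weighted average. Fatou's lemma and $K_n\sim\mathsf Mn^\alpha$ give the following.

**Corollary 3.2.** *For any estimators $(T_n)$, almost every $\alpha$, and every $\gamma$,*

$$\limsup_n\,(\log n)^2\,\mathbb E_{\alpha|\gamma}[K_n(T_n-\alpha)^2]\ge1,\qquad
\limsup_n\,n^\alpha(\log n)^2\,\mathbb E_{\alpha|\gamma}[(T_n-\alpha)^2]\ge\int\frac{\gamma(ds)}s.$$

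Both bounds are attained when the diversity is a known constant.

**Proposition 3.3.** *Fix $s>0$ and let $T_n=\log(K_n/s)/\log n$. For every $\alpha\in(0,1)$, under $\mathbb P_{\alpha|s}$,*

$$\sqrt{K_n}\,\log n\,(T_n-\alpha)\to\mathcal N(0,1),$$

*and the two sequences in Corollary 3.2 converge to $1$ and $1/s$, respectively.*

### 3.2 Diversities of positive dimension

A diffuse diversity prevents this gain.

**Theorem 3.4.** *For any estimators $(T_n)$, almost every $\alpha$, and every $\gamma$,*

$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{K_nI_\alpha(T_n-\alpha)^2}{n}\ge\Big(1-\sqrt{1-d_\gamma(\mathsf M)}\Big)^2\qquad\mathbb P_{\alpha|\gamma}\text{-a.s.}$$

Applying Fatou's lemma again, we obtain:

**Corollary 3.5.** *For any estimators $(T_n)$, almost every $\alpha$, and every absolutely continuous $\gamma$,*

$$\limsup_n\mathbb E_{\alpha|\gamma}[K_nI_\alpha(T_n-\alpha)^2]\ge1,\qquad
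\limsup_nn^\alpha\,\mathbb E_{\alpha|\gamma}[(T_n-\alpha)^2]\ge\frac1{I_\alpha}\int\frac{\gamma(ds)}s.$$

For $\mathbb P_{\alpha,\theta}$, the right-hand sides are the variances of the limit laws of the MLE in [11]. By (2.3), the second equals $\alpha\Gamma(\theta)/\{I_\alpha\Gamma(\theta+1-\alpha)\}$ for $\theta>0$ and is infinite for $\theta\le0$. The bounds apply even if $\theta$ is known.

### 3.3 Rates in probability

**Theorem 3.6.** *For any estimators $(T_n)$, almost every $\alpha$, and every $\gamma$, the following hold under $\mathbb P_{\alpha|\gamma}$.*

(A) *There is no $\eta>0$ for which $T_n-\alpha=O_p(n^{-\alpha/2-\eta})$.*

(B) *If $T_n-\alpha=o_p(n^{-\alpha/2})$, then $d_\gamma=0$ at $\gamma$-almost every point.*

The factor $n^\eta$ in (A) cannot be replaced by any subpolynomial factor. In particular, the logarithmic barrier of Section 3.1 does not hold in probability.

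**Theorem 3.7.** *Let $b_n\ge1$ satisfy $\log b_n=o(\log n)$. There are laws $(\gamma_\alpha)_{0<\alpha<1}$ on $[1,2]$ and estimators $(T_n)$ such that, for every $\alpha$,*

$$T_n-\alpha=o_p(n^{-\alpha/2}/b_n)\quad\text{under }\mathbb P_{\alpha|\gamma_\alpha}.$$

### 3.4 Rates along a subsequence

If accuracy is required only at selected sample sizes, the exponent can be doubled.

**Theorem 3.8.**

(A) *Fix estimators $(T_n)$ and a sequence $n_i\to\infty$. For almost every $\alpha$, there is no $\gamma$ such that $T_{n_i}-\alpha=o_p(n_i^{-\alpha})$ under $\mathbb P_{\alpha|\gamma}$.*

(B) *Let $\omega_n\to\infty$. There are a sequence $n_i\to\infty$, a Borel function $s:(0,1)\to[1,e]$, and estimators $T_{n_i}$ such that, for every $\alpha$,*

$$T_{n_i}-\alpha=o_p(\omega_{n_i}n_i^{-\alpha})\quad\text{under }\mathbb P_{\alpha|s(\alpha)}.$$

## 4 Proof highlights

We give an informal outline of Theorem 3.1. Suppose that $\sqrt{K_n}|T_n-\alpha|$ is about $c/\log n$ with $c<1$.

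Define a law $Q$ on partitions by placing element $n+1$ according to the Ewens–Pitman rule with parameters $(T_n,0)$. This law does not depend on $\alpha$. Put

$$W_n=\log\frac{\mathbb P_{\alpha,0}(\Pi_n)}{Q(\Pi_n)}.$$

The data follow $\mathbb P_{\alpha|s}$, which is singular with respect to $\mathbb P_{\alpha,0}$. On $\mathcal F_n$, however, the likelihood ratio is $O(\sqrt{K_n})$ by Lemma 2.3. We use this fact twice.

First, it bounds $W_n$ from below. The events $\{|T_n-\alpha|\le\epsilon\}$ are disjoint for well-separated $\alpha$, so most of them have $Q$-probability $O(\epsilon)$. Their $\mathbb P_{\alpha|s}$-probability is then at most of order $\sqrt{K_n}\,e^{W_n}\epsilon$. Taking $\epsilon$ of order $1/(\sqrt{K_n}\log n)$ forces $W_n\ge(1-o(1))\log\log n$.

Second, it bounds $W_n$ from above. Under $\mathbb P_{\alpha|s}$, a positive $\mathbb P_{\alpha,0}$-martingale grows at most like $n^{\alpha/2+o(1)}$. The two laws differ only in the decision to open a new block. We apply the growth bound to an exponential martingale of these decisions, with exponent $\alpha\log(m+1)$ at step $m$. Summation by parts gives

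$$W_n\le\Big(\frac{1+c^2}2+o(1)\Big)\log\log n.$$

The two bounds are incompatible when $c<1$.

## 5 Discussion

The improvements above all use knowledge of the family $(\gamma_\alpha)$. Proposition 3.3 concerns the extreme Gibbs laws. The families in Theorems 3.7 and 3.8(B) are artificial, and serve to show that the lower bounds cannot be strengthened without further assumptions.

Two questions remain. The constant in Theorem 3.4 agrees with (1.2) in dimension one and vanishes in dimension zero, but we do not claim that it is sharp in between. Also, Theorem 3.8 does not decide whether exactly $O_p(n^{-\alpha})$ is attainable along a subsequence.

## Appendix A. Analysis of the likelihood ratio

Fix $\alpha$. Every partition of $[n]$ has positive $\mathbb P_{\alpha,0}$-probability, so finitely many values of $n$ affect only the constants. We assume $n\ge2/(1-\alpha)$.

### A.1 A representation of the ratio

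The weights of $\mathbb P_{\alpha,0}$ are $v^0_{n,k}=\alpha^{k-1}\Gamma(k)/\Gamma(n)$. Put $p=k\alpha$ and $q=n-k\alpha\ge2$. Let $\mathsf B\sim\mathrm{Beta}(p,q)$, so that $\log\mathsf B$ has density

$$f_{p,q}(y)=\frac{\Gamma(p+q)}{\Gamma(p)\Gamma(q)}e^{py}(1-e^y)^{q-1}\mathbf 1\{y<0\}.$$

Let $\mathsf M_k$ be an independent copy of the diversity of $\mathbb P_{\alpha,k\alpha}$. The variable $Y=\alpha\log\mathsf B+\log\mathsf M_k$ has the continuous density

$$\rho_{n,k}(u)=\alpha^{-1}\,\mathbb E f_{p,q}\big((u-\log\mathsf M_k)/\alpha\big).$$

Let $\rho$ be the density of $\log\mathsf M$ under $\mathbb P_{\alpha,0}$. Then $\rho(\log s)=t\sigma_\alpha(t)/\alpha$ for $t=s^{-1/\alpha}$.

**Lemma A.1.** *Write $x=\sqrt k\log(k/(sn^\alpha))$. For $1\le k\le n$ and $s>0$,*

$$\frac{v_{n,k}(\alpha|s)}{v^0_{n,k}}=\frac{\rho_{n,k}(\log s)}{\rho(\log s)},\qquad \rho_{n,k}(\log s)\le C_\alpha\sqrt k\,\min(e^{-x/2},e^{3x}).\tag{A.1}$$

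*If $k\to\infty$ and $k/n\to0$, then $k^{-1/2}\rho_{n,k}(\log s)-\phi(x)\to0$ uniformly in $s$, where $\phi$ is the standard normal density.*

The identity describes the conditional law of $\mathsf M$ given $K_n$. See [4] for a representation of this kind.

*Proof.* By Theorem 2.1(C), $\mathsf M_k^{-1/\alpha}$ has density $\alpha\Gamma(p)\Gamma(k)^{-1}y^{-p}\sigma_\alpha(y)$. Insert

$$t^{-n}(t-y)^{q-1}=t^{-1}(y/t)^p(1-y/t)^{q-1}y^{-p}$$

into (2.2). The ratio of weights becomes $\mathbb Ef_{p,q}\big(\log(\mathsf M_k^{-1/\alpha}/t)\big)/(t\sigma_\alpha(t))$, which is the identity in (A.1).

Beta moments and (2.3) give

$$\mathbb Ee^{zY}=\frac{\Gamma(k+z)\,\Gamma(n)}{\Gamma(k)\,\Gamma(n+\alpha z)},\qquad z>-k.\tag{A.2}$$

Let $-\sqrt k/2\le z\le3\sqrt k$. A second-order Taylor expansion of $\log\Gamma$ shows that (A.2) is at most $C(k/n^\alpha)^z$. Maximizing $f_{p,q}$ and using Stirling's bounds gives, for any $p>0$ and $q\ge2$,

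$$\sup f_{p,q}\le\sqrt{p(p+q-1)/(q-1)}.$$

Since $0<p+\alpha z\le4k$ and $q-1\ge(1-\alpha)n/2$, we have $\sup f_{p+\alpha z,q}\le C_\alpha\sqrt k$. The identity $e^{\alpha zy}f_{p,q}(y)=\mathbb E[\mathsf B^{\alpha z}]f_{p+\alpha z,q}(y)$ now yields

$$s^z\rho_{n,k}(\log s)\le\alpha^{-1}\,\mathbb E[e^{zY}]\,\sup f_{p+\alpha z,q}\le C_\alpha\sqrt k\,(k/n^\alpha)^z.$$

The two endpoint values of $z$ give the bound in (A.1).

For the last claim, let $X=\sqrt k(\log(k/n^\alpha)-Y)$. Its density at $x$ is $k^{-1/2}\rho_{n,k}(\log s)$. By (A.2), its moment generating function tends to $e^{z^2/2}$, so $X\to\mathcal N(0,1)$. Eventually $q>k$, and then $\mathsf B$ is distributed as a product of independent variables with laws $\mathrm{Beta}(p+j,1)$, $0\le j<k$, and $\mathrm{Beta}(p+k,q-k)$. As $p+j\le2k$, for $k\ge2$ we get

$$|\mathbb Ee^{\mathrm iyX}|\le\Big(1+\frac{\alpha^2y^2}{4k}\Big)^{-k/2}\le\Big(1+\frac{\alpha^2y^2}8\Big)^{-1}.$$

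Fourier inversion and dominated convergence give uniform convergence of the densities. ∎

### A.2 Proof of Lemma 2.3

The function $\rho(\log s)$ is bounded away from zero on the support of $\gamma$. By (A.1), the likelihood ratio at a partition with $k$ blocks is at most $C\sqrt k\int e^{-|x|/2}\gamma(ds)$. For each integer $l$, the points of the support with $l\le x<l+1$ lie in an interval of length $C/\sqrt k$. They therefore have mass at most $Ck^{-d/2}$. Summing over $l$ bounds the ratio by $Ck^{(1-d)/2}$. ∎

### A.3 Proof of Lemma 2.4

Let $X_1,X_2,\dots$ be i.i.d. Sibuya variables. Summing (1.1) over partitions with $k$ blocks gives

$$\mathbb P_{\alpha,0}(K_n=k)=\frac n{\alpha k}\,\mathbb P(X_1+\dots+X_k=n).$$

The Sibuya law has span one and generating function $1-(1-z)^\alpha$. Gnedenko's local limit theorem [7, §50] therefore states that

$$\sup_n\big|k^{1/\alpha}\,\mathbb P(X_1+\dots+X_k=n)-\sigma_\alpha(nk^{-1/\alpha})\big|\to0\qquad(k\to\infty).$$

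Hence, uniformly for $k/n^\alpha$ in compact subsets of $(0,\infty)$,

$$k\,\mathbb P_{\alpha,0}(K_n=k)=\rho(\log(k/n^\alpha))+o(1).\tag{A.3}$$

Put $\lambda=sn^\alpha$. For $k-\lambda=O(\sqrt\lambda)$ we have $x=(k-\lambda)/\sqrt\lambda+o(1)$. Lemma A.1 and (A.3) then give $\mathbb P_{\alpha|s}(K_n=k)\sim\lambda^{-1/2}\phi(x)$ uniformly. This proves the normal limit.

For the moment bounds, let $s$ range over a compact set and distinguish two cases.

- If $\lambda/2\le k\le2\lambda$, then $\mathbb P_{\alpha|s}(K_n=k)\le C\lambda^{-1/2}e^{-|x|/2}$ and $|x|\ge c|k-\lambda|/\sqrt\lambda$.
- Otherwise, $\mathbb P_{\alpha|s}(K_n=k)\le C\sqrt k\,e^{-|x|/2}$ and $|x|\ge\sqrt k\log2$.

Both ranges contribute a bounded amount to $\mathbb Ee^{|Z_n|/4}$. Finally, the bound $e^{3x}$ in (A.1) gives

$$\mathbb E_{\alpha|s}[(\lambda/K_n)^2;K_n<\lambda/2]\le C\sum_{k<\lambda/2}\sqrt k\,(k/\lambda)^{3\sqrt k-2}\le C\sum_{k\ge1}\sqrt k\,2^{-\sqrt k}<\infty.\qquad∎$$

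### A.4 Proof of Proposition 3.3

Here $\sqrt{K_n}\log n\,(T_n-\alpha)=Z_n$, and the two normalized risks are $\mathbb EZ_n^2$ and $\mathbb E[Z_n^2n^\alpha/K_n]$. By Lemma 2.4 and Hölder's inequality, both integrands are bounded in $L^{3/2}$. Their expectations therefore converge to $1$ and $1/s$. ∎

## Appendix B. The predictive code

### B.1 Construction

For $n\ge2$, put $n'=\lfloor n/2\rfloor$ and define the pilot estimator

$$A_n=\frac{\log(K_n/K_{n'})}{\log(n/n')}.$$

It satisfies

$$\zeta_n:=\sqrt{K_{n'}}\,|A_n-\alpha|\le2(|Z_n|+|Z_{n'}|).\tag{B.1}$$

Lemma 2.4 and the Borel–Cantelli lemma give $Z_n=O(\log n)$ a.s. under each $\mathbb P_{\alpha|s}$. Thus, under every Gibbs law, $A_n-\alpha$ is $O_p(n^{-\alpha/2})$ and is almost surely $O(n^{-\alpha/2}\log n)$.

Given $(T_n)$, let $T_1^*=1/2$. For $n\ge2$, obtain $T_n^*$ by projecting $T_n$ onto $[A_n-(\log n)^{-2},A_n+(\log n)^{-2}]$ and then onto $[\frac1{n+1},\frac n{n+1}]$. Both intervals eventually contain $\alpha$. Hence, almost surely for large $n$, the error $h_n=T_n^*-\alpha$ satisfies

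$$|h_n|\le\min\{|T_n-\alpha|,\ 2(\log n)^{-2}\}.\tag{B.2}$$

Let $Q$ be the law under which, given $\Pi_m$, element $m+1$ opens a new block with probability $T_m^*K_m/m$ and joins $U_i$ with probability $(|U_i|-T_m^*)/m$. This law does not depend on $\alpha$. The same rule with $\alpha$ in place of $T_m^*$ generates $\mathbb P_{\alpha,0}$. Define

$$W_n=\log\frac{\mathbb P_{\alpha,0}(\Pi_n)}{Q(\Pi_n)},\qquad e_m=\frac{K_mh_m^2}m,\qquad V_n=\sum_{m<n}e_m,\qquad D_n=\sum_{m<n}e_m\log m.$$

### B.2 A packing inequality

**Lemma B.1.** *Let $Q$ be any law on partitions of $[n]$ and $T$ any estimator. For $a,b\ge0$ and $\epsilon,y>0$,*

$$\int_0^1\mathbb E_{\alpha,0}\Big[K_n^a;\ K_n^{a+b}|T-\alpha|\le\epsilon,\ \mathbb P_{\alpha,0}(\Pi_n)\le yK_n^b\,Q(\Pi_n)\Big]d\alpha\le2\epsilon y.$$

*Proof.* A partition $\pi$ with $k$ blocks contributes at most $yk^{a+b}Q(\pi)$ to the integrand. It contributes only for $\alpha$ in an interval of length $2\epsilon k^{-a-b}$. Sum over $\pi$. ∎

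### B.3 Upper bounds on $W_n$

**Lemma B.2.** *Let $\delta,\beta>0$.*

(A) *Under each $\mathbb P_{\alpha|s}$, almost surely for all large $n$,*

$$W_n\le\frac{1+\delta}2\,(\log\log n+D_n).$$

(B) *If $\gamma$ is $d$-Frostman, then under $\mathbb P_{\alpha|\gamma}$, almost surely for all large $n$,*

$$W_n\le\frac\alpha2\Big[\Big(\frac{1-d}\beta+\delta\Big)\log n+(1+\beta+\delta)I_\alpha V_n\Big].$$

*Proof.* In this proof, $O(1)$ and $o(1)$ may depend on the sample path. We begin with two tools.

Suppose $(a_i)$ and $(a_i(1+x_i))$ are probability vectors and $x_*=\max|x_i|<1$. Since $\sum a_ix_i=0$, Taylor's theorem gives

$$\log\sum_ia_i(1+x_i)^{-\beta}\le\frac{\beta(\beta+1)}2(1-x_*)^{-\beta-2}\sum_ia_ix_i^2.\tag{B.3}$$

Next, let $e^{L_n}$ be a $\mathbb P_{\alpha,0}$-martingale with $L_1=0$. If $\gamma$ is $d$-Frostman, then

$$\limsup_n\frac{L_n}{\log n}\le\frac{\alpha(1-d)}2\qquad\mathbb P_{\alpha|\gamma}\text{-a.s.}\tag{B.4}$$

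To see this, take $b$ above the support of $\gamma$ and $N=2^i$. By Lemma 2.3 and the maximal inequality, the event

$$\Big\{K_N\le bN^\alpha,\ \max_{n\le N}e^{L_n}\ge i^2N^{\alpha(1-d)/2}\Big\}$$

has $\mathbb P_{\alpha|\gamma}$-probability at most $Ci^{-2}$. Since $K_N\le bN^\alpha$ eventually, the Borel–Cantelli lemma gives (B.4).

**Proof of (B).** Apply (B.3) to the transition probabilities of $\mathbb P_{\alpha,0}$ and $Q$ at step $m$. Then $x_i$ equals $h_m/\alpha$ for a new block and $-h_m/(|U_i|-\alpha)$ for block $U_i$. By Theorem 2.1(A), Scheffé's lemma and (2.1),

$$\sum_ia_ix_i^2=e_m\Big(\frac1\alpha+\sum_j\frac{S_{m,j}}{K_m}\frac1{j-\alpha}\Big)=(\alpha I_\alpha+o(1))\,e_m.$$

Since $x_*\to0$ by (B.2),

$$\psi_m:=\log\mathbb E_{\alpha,0}\big[e^{\beta(W_{m+1}-W_m)}\mid\mathcal F_m\big]\le\frac{\beta(\beta+1)}2(\alpha I_\alpha+o(1))\,e_m.$$

Apply (B.4) to $L_n=\beta W_n-\sum_{m<n}\psi_m$ and divide by $\beta$.

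**Proof of (A).** Write $W_{m+1}-W_m=w_m+w_m'$. Here $w_m$ is the log-likelihood ratio of the decision between a new and an old block. The term $w_m'$ is the conditional log-likelihood ratio of the choice among old blocks, and is $0$ when a new block opens.

*Step 1: the choice among old blocks.* By (1.1), the conditional probability of $U_i$ is $a_i=(|U_i|-\alpha)/(m-\alpha K_m)$ under both $\mathbb P_{\alpha,0}$ and $\mathbb P_{\alpha|s}$. Under $Q$ it is $a_i(1+x_i)$, where

$$x_i=\frac{h_m(\bar c-c_i)}{1-h_m\bar c},\qquad c_i=\frac1{|U_i|-\alpha}\le\frac1{1-\alpha},\qquad\bar c=\sum_ia_ic_i.$$

Therefore

$$\sum_ia_ix_i^2\le(1+o(1))\,h_m^2\sum_ia_ic_i^2\le(1+o(1))\frac{e_m}{1-\alpha}.$$

By (B.3) with $\beta=1$, the quantity $\psi_m'=\log\mathbb E_{\alpha|s}[e^{w_m'}\mid\mathcal F_m]$ is eventually at most $2e_m/(1-\alpha)$. The positive $\mathbb P_{\alpha|s}$-martingale $\exp\sum_{m<n}(w_m'-\psi_m')$ is almost surely bounded. Hence

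$$\sum_{m<n}w_m'\le O(1)+\frac{2V_n}{1-\alpha}\le O(1)+\frac\delta4D_n.\tag{B.5}$$

*Step 2: the decision to open a block.* For this two-point distribution, the $x_i$ are $h_m/\alpha$ and $-h_mK_m/(m-\alpha K_m)$. Thus

$$\sum_ia_ix_i^2=\frac{K_mh_m^2}{\alpha m}+\frac{K_m^2h_m^2}{m(m-\alpha K_m)}=(1+o(1))\frac{e_m}\alpha.$$

Take $\beta_m=\alpha\log(m+1)$ and redefine

$$\psi_m=\log\mathbb E_{\alpha,0}[e^{\beta_mw_m}\mid\mathcal F_m],\qquad L_n=\sum_{m<n}(\beta_mw_m-\psi_m).$$

By (B.2), $\beta_mx_*\to0$. So (B.3) gives $\psi_m/\beta_m\le(\frac12+o(1))e_m\log m$, and therefore

$$\sum_{m<n}\frac{\psi_m}{\beta_m}\le O(1)+\Big(\frac12+\frac\delta4\Big)D_n.\tag{B.6}$$

By (B.4) with $d=0$, we have $L_n\le(\alpha/2+o(1))\log n$. Also $0<\beta_{m-1}^{-1}-\beta_m^{-1}\sim1/(\alpha m\log^2m)$. Summation by parts gives

$$\sum_{m<n}\Big(w_m-\frac{\psi_m}{\beta_m}\Big)=\frac{L_n}{\beta_{n-1}}+\sum_{m=2}^{n-1}L_m\Big(\frac1{\beta_{m-1}}-\frac1{\beta_m}\Big)\le\Big(\frac12+o(1)\Big)\log\log n.\tag{B.7}$$

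Adding (B.5), (B.6) and (B.7) proves (A). ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 3.1

By (B.2) and Theorem 2.1(B), it suffices to show that, for almost every $\alpha$ and every $s$, $\liminf D_N/\log\log N\ge1$ holds $\mathbb P_{\alpha|s}$-a.s.

Fix a rational $c\in(0,1)$ and put $c'=(3+c)/4$. Let $N_i=\lceil\exp(e^i)\rceil$. Let $\nu_i$ be the probability measure on the integers in $[\sqrt{N_i},N_i)$ with masses proportional to $1/n$. Define

$$G_{i,n}=\big\{K_nh_n^2\le12ie^{-2i},\ W_n\le c'i\big\}.$$

Lemma B.1 with $(a,b)=(1/2,0)$ gives

$$\int_0^1\sum_i\sum_n\nu_i(n)\,\mathbb E_{\alpha,0}\big[\sqrt{K_n};G_{i,n}\big]\,d\alpha\le\sum_i2\sqrt{12i}\,e^{-(1-c')i}<\infty.$$

Discard the null set of $\alpha$ at which the integrand is infinite for some rational $c$. This set does not involve $s$. For each remaining $\alpha$ and every $s$, Lemma 2.3 yields $\sum_i\sum_n\nu_i(n)\mathbb P_{\alpha|s}(G_{i,n})<\infty$. Hence

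$$\sum_n\nu_i(n)\mathbf 1_{G_{i,n}}\to0\qquad\mathbb P_{\alpha|s}\text{-a.s.}\tag{C.1}$$

Choose $\delta>0$ with $(1+\delta)(1+c)/2\le c'$. Take a path on which (C.1) and Lemma B.2(A) hold, and suppose $D_{N_i}\le ci$ for infinitely many $i$. For such $i$ large enough, $W_n\le c'i$ throughout the support of $\nu_i$.

On that support $\log n\ge e^i/2$, and the sum of $1/n$ is at least $e^i/3$. Consequently

$$\sum_n\nu_i(n)K_nh_n^2\le6e^{-2i}D_{N_i}\le6ie^{-2i}.$$

Markov's inequality gives $\sum_n\nu_i(n)\mathbf 1_{G_{i,n}}\ge1/2$, contradicting (C.1).

Thus $D_{N_i}>ci$ for all large $i$. For $N_i\le N<N_{i+1}$, monotonicity gives $D_N>c(\log\log N-1)$. Let $c\uparrow1$. ∎

### C.2 Proof of Theorem 3.4

Fix a rational $d\in(0,1)$. Now let $\nu_i$ be uniform on the integers in $[2^{i-1},2^i)$, and put

$$G_{i,n}=\big\{\sqrt{K_n}|h_n|\le i,\ e^{W_n}\le i^{-3}K_n^{d/2}\big\}.$$

Lemma B.1 with $(a,b)=((1-d)/2,d/2)$ gives $\int_0^1\mathbb E_{\alpha,0}[K_n^{(1-d)/2};G_{i,n}]\,d\alpha\le2i^{-2}$. As in Section C.1, outside one null set of $\alpha$, the convergence (C.1) holds $\mathbb P_{\alpha|\gamma}$-a.s. for every $d$-Frostman $\gamma$.

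Let $0<c<(1-\sqrt{1-d})^2$ and $\beta=\sqrt{(1-d)/c}$. Then

$$\frac{1-d}\beta+(1+\beta)c=(\sqrt c+\sqrt{1-d})^2-(1-d)<d.$$

Suppose $I_\alpha V_{2^i}\le c\log2^i$ for infinitely many $i$. By Lemma B.2(B) with $\delta$ small, there is $d'<d$ such that, for large such $i$ and all $n$ in the support of $\nu_i$,

$$e^{W_n}\le2^{i\alpha d'/2}\le i^{-3}K_n^{d/2}.$$

Moreover, $\sum_n\nu_i(n)K_nh_n^2\le2V_{2^i}=O(i)$. Markov's inequality gives $\sum_n\nu_i(n)\mathbf 1_{G_{i,n}}\ge1-O(1/i)$, contradicting (C.1).

By monotonicity of $V_N$, we conclude that $\liminf I_\alpha V_N/\log N\ge(1-\sqrt{1-d})^2$ almost surely. By Remark 2.2, for arbitrary $\gamma$ this holds almost surely on $\{d_\gamma(\mathsf M)>d\}$. Take all rational $d$ and use (B.2). ∎

### C.3 Proof of Theorem 3.6

For an integer $r\ge2$ and $n\ge2$, let $T_n^{(r)}=T_n$ if $\sqrt{K_{n'}}|T_n-A_n|\le r$, and $T_n^{(r)}=A_n$ otherwise. Construct $W_n^{(r)}$ and $V_n^{(r)}$ from these estimators as in Section B.1.

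*Step 1: the null set.* For rationals $\delta>0$ and $\eta\ge0$, put

$$G_n=\big\{\sqrt{K_n}|T_n-\alpha|\le n^{-\eta},\ W_n^{(r)}\le\delta\log n\big\}.$$

Lemma B.1 gives $\int_0^1\mathbb E_{\alpha,0}[\sqrt{K_n};G_n]\,d\alpha\le2n^{\delta-\eta}$. Multiply by $n^{\eta-2\delta}$ and sum over powers of two. Outside one null set of $\alpha$, for all $r,\delta,\eta$,

$$\mathbb E_{\alpha,0}\big[\sqrt{K_n};G_n\big]=O(n^{2\delta-\eta})\qquad\text{along }n=2^i.\tag{C.2}$$

*Step 2: a lower bound on $W_n^{(r)}$.* Suppose (A) or (B) fails at such an $\alpha$. Conditioning on an event of positive probability preserves convergence in probability. By Remark 2.2, we may thus assume that $\gamma$ is $d$-Frostman and that, under $\mathbb P=\mathbb P_{\alpha|\gamma}$,

$$\sqrt{K_n}|T_n-\alpha|=o_p(n^{-\eta}),$$

where $d\ge0$, $\eta\ge0$ is rational, and $d+\eta>0$.

Choose a rational $\delta$ with $0<2\delta<\eta+\alpha d/2$, and $b>0$ below the support of $\gamma$. Lemma 2.3 and (C.2) give

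$$\mathbb P(G_n)\le\mathbb P(K_n<bn^\alpha)+O(n^{2\delta-\eta-\alpha d/2})\to0$$

along powers of two. Hence, for every $r$,

$$\mathbb P\big(W_n^{(r)}>\delta\log n\big)\to1\qquad\text{along }n=2^i.\tag{C.3}$$

*Step 3: a contradictory upper bound.* Let $\xi_n=\sqrt{K_{n'}}|T_n-\alpha|=o_p(1)$. With $\zeta_n$ from (B.1),

$$K_{n'}(T_n^{(r)}-\alpha)^2\le\zeta_n^2\mathbf 1\{\zeta_n>r-1\}+(r+\zeta_n)^2\min(\xi_n,1)^2.$$

Indeed, the left side never exceeds $(r+\zeta_n)^2$. If $\xi_n\le1$, then either it equals $\xi_n^2$, or it equals $\zeta_n^2$ and $\zeta_n>r-1$.

By Lemma 2.4, $\sup_n\mathbb E\zeta_n^4<\infty$. Using the Cauchy–Schwarz inequality for the second term, we obtain

$$\limsup_n\mathbb E\big[K_{n'}(T_n^{(r)}-\alpha)^2\big]\le C/(r-1)^2.$$

Since $K_n/K_{n'}\to2^\alpha<2$, (B.2) gives, almost surely,

$$V_n^{(r)}\le O(1)+2\sum_{m=2}^{n-1}\frac{K_{m'}(T_m^{(r)}-\alpha)^2}m.$$

Apply Lemma B.2(B) with $\beta=4/\delta$ and with $\delta/4$ in place of $\delta$. Eventually $W_n^{(r)}\le(\delta/4)\log n+C_\delta V_n^{(r)}$, where $C_\delta$ does not depend on $r$. Markov's inequality now yields

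$$\limsup_n\mathbb P\big(W_n^{(r)}>\delta\log n\big)\le C_\delta'/(r-1)^2.$$

For large $r$ this contradicts (C.3). ∎

### C.4 Proof of Theorem 3.8(A)

Use the law $Q=\int_0^1\mathbb P_{x,0}\,dx$. For a partition $\pi$ with $k$ blocks, let $\ell(x)=\log\mathbb P_{x,0}(\pi)$. Fix $0<r<1/4$. On $[r,1-r]$,

$$-\ell''(x)=\frac{k-1}{x^2}+\sum_{i=1}^k\sum_{j=1}^{|U_i|-1}\frac1{(j-x)^2}\le C_rk.$$

Let $\alpha\in[2r,1-2r]$. On one of the two intervals of length $r/\sqrt k$ with endpoint $\alpha$, we have $\ell'(\alpha)(x-\alpha)\ge0$, and so $\ell(x)\ge\ell(\alpha)-C_rr^2/2$. Hence $\mathbb P_{\alpha,0}(\pi)\le y_r\sqrt k\,Q(\pi)$ for a constant $y_r$.

Define

$$H(\alpha,\epsilon)=\liminf_i\mathbb E_{\alpha,0}\big[\sqrt{K_{n_i}};\ K_{n_i}|T_{n_i}-\alpha|\le\epsilon\big].$$

Lemma B.1 with $a=b=1/2$ and Fatou's lemma give $\int_{2r}^{1-2r}H(\alpha,\epsilon)\,d\alpha\le2\epsilon y_r$. Since $r$ is arbitrary, $\inf_{\epsilon>0}H(\alpha,\epsilon)=0$ for almost every $\alpha$.

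Suppose that $T_{n_i}-\alpha=o_p(n_i^{-\alpha})$ under $\mathbb P_{\alpha|\gamma}$ at such an $\alpha$. By Remark 2.2 we may assume that $\gamma$ has compact support. Lemma 2.3 then gives $1\le CH(\alpha,\epsilon)$ for every $\epsilon>0$, a contradiction. ∎

## Appendix D. Proofs for the constructions

Let $\|x\|$ be the distance from $x$ to $\mathbb Z$, and let $[w]_a$ be the point of $w+\mathbb Z$ nearest to $a$. We use the elementary implication

$$|a-x|<\tfrac14,\quad\|w-x\|<\tfrac14\qquad\Longrightarrow\qquad\big|[w]_a-x\big|=\|w-x\|.\tag{D.1}$$

Whenever a step in the definition of an estimator below is undefined, we set the estimator equal to $1/2$.

### D.1 Proof of Theorem 3.7

We write the binary digits of $\alpha$ into the diversity, omitting a few randomly placed segments. The omissions make later digits readable early.

*Step 1: the family.* Let $\Lambda(x)=\max_{n\le2^x}\log_2b_n$, so that $\Lambda(x)=o(x)$. Choose $\kappa_i\to\infty$ so slowly that $\Lambda(\kappa_i2^i)=o(2^i)$, and put

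$$H_i=\lceil\Lambda(\kappa_i2^i)\rceil+i^2,\qquad q_i=H_{i+1}+3(i+1).$$

Both sequences are $o(2^i)$. Fix $i_0$ with $q_i\le2^{i-1}$ for $i\ge i_0$. Let $R_i$, $i\ge i_0$, be independent and uniform on $\{0,\dots,2^i-q_i\}$.

Write $\alpha=\sum_m\alpha_m2^{-m}$, using the terminating expansion when there are two. Form a binary string $y$ that starts with $\alpha_1,\dots,\alpha_{2^{i_0}}$. For $i=i_0,i_0+1,\dots$, append:

1. the number $R_i$, written with $i$ bits;
2. the digits $\alpha_m$ with $2^i<m\le2^{i+1}$, omitting those with $2^i+R_i<m\le2^i+R_i+q_i$.

From any initial segment of $y$ one can tell which digits of $\alpha$ it contains. Let

$$\Phi(y)=\sum_{m\ge1}\frac{y_m}{m2^m}\in[0,\log2],$$

and let $\gamma_\alpha$ be the law of $e^{\Phi(y)}$. We realize $\mathbb P_{\alpha|\gamma_\alpha}$ by first drawing the $R_i$.

If two strings first differ at position $m\le j$, their images under $\Phi$ differ by at least

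$$2^{-m}\Big(\frac1m-\frac1{m+1}\Big)\ge\frac{2^{-j}}{j(j+1)}.$$

So any approximation of $\Phi(y)$ with error below half the last quantity determines $y_1,\dots,y_j$.

*Step 2: reading the string.* Put $J=\lfloor\log_2(\sqrt{K_n}/\log^4n)\rfloor$, and define $i$ by $2^i\le J<2^{i+1}$. With probability tending to one, $n^\alpha/2\le K_n\le4n^\alpha$. On that event $J$ takes one of at most three deterministic values, and

$$2^{-J}\asymp n^{-\alpha/2}\log^4n,\qquad2^i\asymp J\asymp\log n.$$

By Lemma 2.4 and (B.1),

$$\log K_n-A_n\log n-\Phi(y)=O_p(n^{-\alpha/2}\log n)=o_p(2^{-J}J^{-2}).$$

We therefore recover $y_1,\dots,y_J$ with probability tending to one.

*Step 3: refining the pilot estimator.* Consider the digits $\alpha_m$ with $J<m\le J+H_i$. For large $i$, these positions lie in $(2^i,2^{i+2}]$. For each deterministic value of $J$, the probability that one of these digits is omitted is at most

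$$\sum_{l=i}^{i+1}\frac{H_i+q_l}{2^{l-1}}=o(1).$$

A union bound over the three values of $J$ shows that none is omitted, with probability tending to one. In that case, since $q_l\ge l$, the position of $\alpha_m$ in $y$ is at most

$$m+\sum_{l=i_0}^{i+1}l-\sum_{l=i_0}^{i-1}q_l\le m+3i-q_{i-1}=m-H_i\le J.$$

Thus we can compute $w=\sum_{m=J+1}^{J+H_i}\alpha_m2^{J-m}$, which satisfies $\|w-2^J\alpha\|\le2^{-H_i}$.

Set $T_n=2^{-J}[w]_{2^JA_n}$. Since $2^J(A_n-\alpha)=o_p(1)$, (D.1) gives $|T_n-\alpha|\le2^{-J-H_i}$ with probability tending to one. For large $n$ we have $\kappa_i2^i\ge\log_2n$, so

$$2^{-H_i}\le2^{-i^2}/b_n=o\big(1/(b_n\log^4n)\big).$$

Hence $T_n-\alpha=o_p(n^{-\alpha/2}/b_n)$. ∎

### D.2 Proof of Theorem 3.8(B)

Let $m_1=2$. Given $m_i$, choose $n_i$ with $\log n_i\ge m_i$ and $\omega_{n_i}\ge m_i^3$, and put $m_{i+1}=2n_im_i$. Define

$$\Psi_i(x)=\frac{n_i^{x/2}}{m_i\log n_i}.$$

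For each $\alpha$, define $x_i=x_i(\alpha)\in[0,1)$ recursively by

$$m_i\Big(\alpha\log n_i+\sum_{l\le i}\frac{x_l}{m_l}\Big)\equiv\Psi_i(\alpha)\pmod1.$$

Set $\log s(\alpha)=\sum_lx_l/m_l\in[0,1]$. This is a Borel function of $\alpha$, and $m_i\sum_{l>i}x_l/m_l\le1/n_i$.

Under $\mathbb P_{\alpha|s(\alpha)}$, Lemma 2.4 gives $\log K_{n_i}=\alpha\log n_i+\log s(\alpha)+O_p(n_i^{-\alpha/2})$. Therefore

$$\|m_i\log K_{n_i}-\Psi_i(\alpha)\|=O_p(m_in_i^{-\alpha/2})=o_p(1).$$

By (B.1),

$$\Psi_i(A_{n_i})-\Psi_i(\alpha)=\Psi_i(\alpha)\big(n_i^{(A_{n_i}-\alpha)/2}-1\big)=O_p(1/m_i)=o_p(1).$$

Let $\hat\Psi_i=[m_i\log K_{n_i}]_{\Psi_i(A_{n_i})}$. By (D.1), $\hat\Psi_i-\Psi_i(\alpha)=O_p(m_in_i^{-\alpha/2})$. The estimator $T_{n_i}=\Psi_i^{-1}(\hat\Psi_i)$ then satisfies

$$T_{n_i}-\alpha=\frac2{\log n_i}\log\frac{\hat\Psi_i}{\Psi_i(\alpha)}=O_p(m_i^2n_i^{-\alpha})=o_p(\omega_{n_i}n_i^{-\alpha}).\qquad∎$$
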